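\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dt}{\tilde{D}}
\newcommand{\Dpub}{D_{\mathrm{pub}}}
\allowdisplaybreaks

\title{The Capacity of Repeated Private Information Retrieval from Uncoded Storage Constrained Databases with Secret Placement}
\author{Claude}
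\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private information retrieval (PIR), a user downloads one of $K$ messages from $N$ non-colluding databases, none of which may learn which message it is. Suppose that the databases store uncoded bits, with $t$ copies of each bit on average. Attia, Kumar and Tandon showed that when the placement of the bits is public, the optimal normalized download cost is $1+\frac1t+\cdots+\frac1{t^{K-1}}$ at integer $t$, and is linear between consecutive integers.

We ask what happens when the placement is \emph{secret}: the user knows it, but each database sees only its own content. One placement must serve $R$ successive retrievals, each decoded from its own answers. We show that if the message size may grow with $R$, then the optimal cost per retrieval tends to $1+\frac1t+\cdots+\frac1{t^{K-1}}$ as $R\to\infty$, for \emph{every} rational $t\in[1,N]$. The databases may have unequal sizes. In the long run, secrecy therefore gains nothing at the integers, and removes the loss due to memory sharing between them. For $1<t<2$, the cost falls from a linear function of $K$ to less than $t/(t-1)$.

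Our scheme attains this cost with zero error for every $R$, and the converse allows arbitrary nonlinear answers. We also show that the message size has to grow: a placement of entropy $o(R)$ is asymptotically no better than a public one.
\end{abstract}

\section{Introduction}

Private information retrieval (PIR), introduced by Chor et al.\ \cite{chor}, lets a user read one of $K$ messages from $N$ databases without revealing its index to any single database. When the messages are long, the relevant cost is the number of downloaded bits per desired bit, and its inverse at the optimum is the capacity. Write
\begin{equation}\label{eq:curve}
\Dt_K(t)\triangleq 1+\frac1t+\cdots+\frac1{t^{K-1}},\qquad t\ge1 .
\end{equation}
Sun and Jafar \cite{sj} proved that the optimal cost for replicated databases is $\Dt_K(N)$. Banawan and Ulukus \cite{bu} proved that it is $\Dt_K(N/M)$ when each message is stored with an $(N,M)$ MDS code.

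Attia, Kumar and Tandon \cite{akt} studied databases that each hold an uncoded fraction $\mu$ of the library. With $t=N\mu$, they found that the optimal cost is the function $\Dpub(t)$ that equals $\Dt_K(t)$ at $t=1,\dots,N$ and is linear in between. Databases of unequal sizes were treated in \cite{hetero,wcj}, where the answer is the same function of the total storage. Decentralized placement was treated in \cite{decentral}.

Coded storage reaches further points of the curve \eqref{eq:curve}. Banawan, Arasli and Ulukus \cite{bau} attained it whenever $t$ is a ratio of two integers not exceeding $N$, and asked whether the whole curve is achievable. Coding across messages goes below the curve for some parameters \cite{gzt}. On the other hand, a bound of Tian \cite{tian} shows that for $t<N/(N-1)$ the cost is linear in $K$ for every storage code.

In all of these works, each database knows how the others were filled. This is an explicit assumption in \cite{akt}, whose converse applies the privacy constraint after conditioning on the contents of other databases. Yet databases that do not communicate have no reason to know which of their bits are also stored elsewhere. It is natural to ask what keeping this information from them is worth.

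A related kind of secrecy is known to help when the user owns side information \cite{kadhe,wbu}. There, a query can reveal information about the secret, so a scheme for one retrieval need not remain private when it is repeated. Successive retrievals from one server, by a user who keeps what it downloads, are studied in \cite{online}. Our user owns no message bits. Since moving the library costs more than downloading it, we require one placement to serve many retrievals.

\textbf{Summary of Contributions--} We characterize the long-run capacity of PIR from uncoded storage with a secret placement, when the message size is unrestricted. The optimal cost is $\Dt_K(t)$ for all $N$, $K$ and rational storage fractions with sum $t$. The whole curve considered in \cite{bau} is thus achievable without storage coding once the placement is secret, including a range in which no public storage code comes close to it.

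The achievable scheme hides a one-time pad in the pattern of replication. Each database treats every possible pad as a virtual user, an idea from demand-private caching \cite{wc}. It returns the sums of Maddah-Ali and Niesen \cite{mn}, with redundant sums removed as in \cite{yma}. The new element is a placement in which the bits that the true virtual user would have cached are stored at another database. That database returns exactly the interference to be cancelled, in the manner of \cite{sj}, without knowing that it does so.

For the converse, conditioning on the other databases is no longer allowed. We instead assign each bit to one of its holders, and weight each stored copy by the probability, given the view of its database, that it is the assigned one. The assignment is chosen by quadratic load balancing, as in \cite{fujishige,hajek}. This yields a recursion for the Lov\'asz extensions \cite{lovasz} of the answer entropies, which generalizes the induction over messages in \cite{sj,akt}. An energy increment argument then shows that in most retrievals the weights barely depend on the demand.

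\subsection{Notation}
We write $[a:b]=\{a,\dots,b\}$ and use the convention $0^0=1$. A binomial coefficient $\binom ab$ is zero for $b>a$. Entropies are in bits. Powers and products of functions are pointwise, and $\|a\|_p$ is the unnormalized $\ell_p$ norm.

\section{Storage Constrained PIR with Secret Placement: Problem Statement}

There are $N\ge2$ non-colluding databases DB$_1,\dots,$DB$_N$ and $K\ge2$ independent messages $W_1,\dots,W_K$, each consisting of $L$ independent uniform bits. The bits are indexed by $\I=[1:K]\times[1:L]$. We let $\I_k=\{k\}\times[1:L]$ and $\I_\K=\bigcup_{k\in\K}\I_k$, and write $W[\Y]$ for the bits indexed by $\Y\subseteq\I$.

The normalized storage sizes are $\bmu=(\mu_1,\dots,\mu_N)\in[0,1]^N$. We take them to be rational to avoid rounding, and assume that
\[
t\triangleq\mu_1+\cdots+\mu_N\ge1 .
\]
The setting of \cite{akt} is $\mu_n=\mu$ for all $n$.

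A \emph{placement} is a random tuple $\bP=(P_1,\dots,P_N)$ of subsets of $\I$ that satisfies the \emph{storage constraint}
\begin{equation}\label{eq:storage}
\bigcup_{n=1}^N P_n=\I,\qquad |P_n|\le\mu_nKL .
\end{equation}
The user knows $\bP$. DB$_n$ knows $P_n$ and stores $W[P_n]$. The distribution of $\bP$ is public, as is the rest of the scheme.

The user then makes $R$ retrievals, with demands $\bth=(\theta_1,\dots,\theta_R)\in[1:K]^R$. The distribution of $\bP$ does not depend on $\bth$. In retrieval $i$, the user sends DB$_n$ a query $Q_{n,i}$ from a finite alphabet. The collection $\bQ$ of all queries may depend on $\bP$, on $\bth$ and on private randomness, and $(\bP,\bQ)$ is independent of the messages. The \emph{view} of DB$_n$ after $i$ queries is
\[
V_{n,i}=(P_n,Q_{n,1},\dots,Q_{n,i}),\qquad i\in[0:R].
\]
Its answer $A_{n,i}$ is an arbitrary function of $V_{n,i}$ and $W[P_n]$. It is a binary string whose length is determined by $V_{n,i}$.

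The \emph{correctness constraint}, with error $\epsilon\ge0$, is that for every $\bth$ and $i$,
\begin{equation}\label{eq:correct}
H(W_{\theta_i}\mid A_{1,i},\dots,A_{N,i},\bP,\bQ)\le\epsilon L .
\end{equation}
Each demand is thus decoded from the answers of its own retrieval. This models a user who does not keep downloaded data. A user who kept everything would have a long-run cost of zero.

The \emph{privacy constraint} is that for every $n$,
\begin{equation}\label{eq:private}
\text{the distribution of $V_{n,R}$ is the same for all $\bth\in[1:K]^R$.}
\end{equation}
Since the messages are independent of the view, \eqref{eq:private} also holds for the view together with the messages and the answers of DB$_n$.

Let $D_i$ be the expected total length of the answers in retrieval $i$, which does not depend on $\bth$ by \eqref{eq:private}, and let $D=\frac1R\sum_iD_i$. We define
\begin{equation}
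D_R^*(\bmu)=\lim_{\epsilon\downarrow0}\ \inf\frac DL,\qquad D^*(\bmu)=\lim_{R\to\infty}D_R^*(\bmu),
\end{equation}
where the infimum is over all $L$ and all schemes satisfying \eqref{eq:storage}--\eqref{eq:private}. We will see that the second limit exists. The long-run capacity is $1/D^*(\bmu)$.

\section{Main Result and Discussions}

We begin with two lower bounds. They hold even if the user knows all $R$ demands before sending the first query.

\begin{theorem}\label{thm:lb}
Every scheme for $R$ retrievals from uncoded storage that satisfies \eqref{eq:storage}--\eqref{eq:private} obeys the following bounds.
\begin{enumerate}
\item[(a)] For every $m\in[1:K]$,
\begin{equation}\label{eq:lba}
\frac DL\ \ge\ \Dt_m(t)-m^3\sqrt{\frac{t-1}{R}}-m\epsilon .
\end{equation}
\item[(b)] In terms of the entropy of the placement,
\begin{equation}\label{eq:lbb}
\frac DL\ \ge\ \Dpub(t)-NK^2\sqrt{\frac{H(\bP)}{R}}-K\epsilon .
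\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The error term in \eqref{eq:lba} does not depend on $L$, so the bound applies however much secret randomness the placement contains. The bound \eqref{eq:lbb} recovers the converse of \cite{akt} when $H(\bP)=0$. Since $H(\bP)\le NKL$, it also shows that any fixed gain over $\Dpub(t)$, with vanishing error, needs $L$ to grow at least linearly in $R$.
\end{remark}

Our main result is that \eqref{eq:lba} is tight in the long run.

\begin{theorem}\label{thm:main}
Consider uncoded storage with secret placement, with any $N$, $K$ and rational $\bmu\in[0,1]^N$ of sum $t\ge1$. For every $R$ there is a scheme, with message size depending on $R$, that has $\epsilon=0$ and $D_i/L=\Dt_K(t)$ in every retrieval. Its queries do not depend on future demands. Consequently,
\[
\Dt_K(t)-K^3\sqrt{\frac{t-1}{R}}\ \le\ D^*_R(\bmu)\ \le\ \Dt_K(t),
\]
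and
\begin{equation}
D^*(\bmu)=1+\frac1t+\frac1{t^2}+\cdots+\frac1{t^{K-1}} .
\end{equation}
\end{theorem}

\begin{remark}
Since $\Dt_K$ is strictly convex, $D^*(\bmu)<\Dpub(t)$ exactly when $t$ is not an integer. For $1<t<2$ we have $\Dpub(t)\ge(2-t)K$, whereas $D^*(\bmu)<t/(t-1)$.

At low storage, coding cannot replace secrecy. With any public storage code, the contents of $N-1$ databases and one answer of the remaining database determine all the messages. For equal sizes this gives $D/L\ge K(N-(N-1)t)$ \cite{tian}. For instance, let two databases each hold three quarters of a library of $100$ messages. Every public storage code has cost at least $50$, while a secret uncoded placement has cost below $3$.
\end{remark}

\begin{remark}
The convergence is uniform in $K$. For fixed $t>1$ and $R\ge2$, taking $m=\min\{K,\lceil\log_tR\rceil\}$ in \eqref{eq:lba} gives $\Dt_K(t)-D_R^*(\bmu)=O\big((\log R)^3/\sqrt R\big)$, with a constant depending only on $t$.
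\end{remark}

Theorem~\ref{thm:lb} is proved in Section~\ref{sec:lb}, and the scheme is given in Section~\ref{sec:ach}. We first illustrate the results in the smallest case.

\begin{example}
Let $N=K=2$ and $\mu_1=\mu_2=3/4$, and call the messages $a$ and $b$. Here $t=3/2$, $\Dpub(t)=7/4$ and $D^*(\bmu)=5/3$.

\smallskip\noindent\textbf{Converse--} Theorem~\ref{thm:lb} gives $D_R^*\ge5/3-8/\sqrt{2R}$. Some dependence on $R$ is unavoidable. Take $L=4$ and number the bits of each message in an independent, secret, uniformly random order. Store bits $1$ and $2$ at both databases, bit $3$ at DB$_1$ and bit $4$ at DB$_2$. To retrieve $a$, ask as in \cite{sj} for $a_1,b_1,a_3+b_2$ from DB$_1$ and for $a_2,b_2,a_4+b_1$ from DB$_2$. To retrieve $b$, exchange the letters. In either case, a database sees a uniformly random ordered pair among its three bits of each message. Hence one private retrieval costs only $3/2$. The theorem shows that no scheme can sustain this cost.

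\smallskip\noindent\textbf{Achievable Scheme--} Let $R=2$. The user draws a secret key $u\in\{1,2,3,4\}$. A query assigns a message to each of the four possible keys. The assignment is $(a,a,b,b)$ or $(b,b,a,a)$ in the first retrieval, and $(a,b,a,b)$ or $(b,a,b,a)$ in the second. The user picks the one that gives $u$ the desired message. For any two demands, the four pairs of queries are equally likely.

The storage is divided into \emph{nodes}. A node of level $0$ holds one bit of each message and returns both. A node of level $1$ holds $a_1,\dots,a_4,b_1,\dots,b_4$, where the pair $(a_u,b_u)$ is a copy of a level $0$ node of the other database. For the assignment $(a,a,b,b)$ it forms
\[
a_1+a_2,\quad a_3+b_1,\quad a_4+b_1,\quad a_3+b_2,\quad a_4+b_2,\quad b_3+b_4 .
\]
The middle four sums add to zero, so five bits are sent. If $u=1$, the user knows $(a_1,b_1)$ from the other database and decodes $a_2,a_3,a_4$. If $u=3$, the same answer yields $b_1,b_2,b_4$. The other keys are similar.

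Higher levels continue this pattern. Each database has $16,8,4,2,1$ nodes of levels $0,\dots,4$, which return $2,5,4,1,0$ bits each. It stores $81$ of the $L=108$ bits of each message and sends $90$ bits. The cost is $180/108=5/3$.
\end{example}

\section{Proof of Theorem~\ref{thm:lb}: General Lower Bounds on the Download Cost}\label{sec:lb}

Fix $m\in[1:K]$. Number the messages in increasing order of their expected number of stored copies, and let $\J=\I_{[1:m]}$. By \eqref{eq:storage},
\begin{equation}\label{eq:copies}
\E\sum_n|P_n\cap\J|\le tmL .
\end{equation}
Let $\theta_1,\dots,\theta_R$ be independent and uniform on $[1:m]$. The \emph{outcome} $\omega=(\bth,\bP,\bQ)$ takes finitely many values and is independent of the messages. We discard outcomes of probability zero.

\subsection{A Weighted Recursion for One Retrieval}

Fix a retrieval $i$. Write $A_n=A_{n,i}$ and $\bA=(A_1,\dots,A_N)$, and let $\E_k$ denote expectation given $\theta_i=k$. For a fixed outcome $\omega$, with entropies taken over the messages only, define
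\[
h_n(\Y)=H(A_n\mid W[\I\setminus\Y]),\qquad h(\Y)=H(\bA\mid W[\I\setminus\Y]),\qquad e=H(W_{\theta_i}\mid\bA)
\]
for $\Y\subseteq\J$. Both set functions vanish at $\emptyset$. The function $h_n$ is determined by $V_{n,i}$, and $\E_k\,e\le\epsilon L$ by \eqref{eq:correct}. We write $h(b\mid\Y)=h(\Y\cup\{b\})-h(\Y)$, and likewise for $h_n$.

\begin{lemma}\label{lem:basic}
For every outcome with $\theta_i=k$, the following hold.
\begin{enumerate}
\item[(i)] $h_n(\Y)=h_n(\Y\cap P_n)$ and $h(\Y)\le\sum_nh_n(\Y)$.
\item[(ii)] If $b\notin\Y\cup\Y'$ and $\Y\cap P_n\subseteq\Y'$, then $0\le h_n(b\mid\Y')\le h(b\mid\Y)\le1$.
\item[(iii)] $h(\Y)\ge|\Y\cap\I_k|+h(\Y\setminus\I_k)-e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $A_n$ is a function of $W[P_n]$, the bits are independent, and entropy is subadditive. Independence of the bits also gives
\[
h(b\mid\Y)=I\big(W[b];\ \bA,\,W[\I\setminus(\Y\cup\{b\})]\big),
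\]
and the same identity for $h_n$ with $A_n$ in place of $\bA$. So the increments lie in $[0,1]$ and do not increase when $\Y$ grows, and those of $h_n$ are at most those of $h$. Hence
\[
h_n(b\mid\Y')\le h_n(b\mid\Y\cap P_n)=h_n(b\mid\Y)\le h(b\mid\Y),
\]
which proves (ii). Finally,
\[
h(\Y)-h(\Y\setminus\I_k)=I\big(\bA;W[\Y\cap\I_k]\mid W[\I\setminus\Y]\big)\ge|\Y\cap\I_k|-e.\qedhere
\]
\end{proof}

For a weight function $a:\J\to[0,1]$, the Lov\'asz extension of $h$ is
\[
\hat h(a)=\int_0^1h(\{b:a(b)>\tau\})\,d\tau ,
\]
and $\hat h_n$ is defined in the same way. Since the increments lie in $[0,1]$, these extensions are nondecreasing in $a$, and
\begin{equation}\label{eq:lip}
|\hat h_n(a)-\hat h_n(a')|\le\|a-a'\|_1 .
\end{equation}
Suppose that a set containing the support of $a$ is ordered so that $a$ is nonincreasing, and let $\Y_b$ be the set of predecessors of $b$. Every level set is then an initial segment, so
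\begin{equation}\label{eq:greedy}
\hat h(a)=\sum_ba(b)\,h(b\mid\Y_b),
\end{equation}
and likewise for $\hat h_n$. For $\K\subseteq[1:m]$ and an integer $j\ge0$, let $\one_\K$ be the indicator of $\I_\K$ and put
\[
F_n(a,\K,j)\triangleq\hat h_n(a^j\one_\K).
\]
For any weights $a_n$, we have the boundary conditions
\begin{equation}\label{eq:bc}
\E\sum_nF_n(a_n,[1:m],0)=\E\sum_nh_n(\J)\le D_i,\qquad F_n(a_n,\emptyset,j)=0 .
\end{equation}

We now choose the weights. An \emph{ownership rule} assigns to every outcome and every $b\in\J$ a probability vector $(o_1(b),\dots,o_N(b))$ supported on the holders $\{n:b\in P_n\}$. Let $G_1,\dots,G_N$ be functions of $\omega$ such that $G_n$ determines $P_n$. The \emph{shares} of the rule with respect to $(G_n)$ are
\[
s_n(b)\triangleq\E[o_n(b)\mid G_n].
\]
The share $s_n$ vanishes outside $P_n$, and $\E\sum_{n,b}s_n(b)=mL$. By \eqref{eq:copies} and Jensen's inequality,
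\begin{equation}\label{eq:moment}
\E\sum_n\sum_{b\in\J}s_n(b)^j\ \ge\ \frac{mL}{t^{\,j-1}},\qquad j\ge1 .
\end{equation}
We call the rule \emph{balanced} with respect to $(G_n)$ if, at every outcome, $o_n(b)>0$ implies $s_n(b)\le s_{n'}(b)$ for all holders $n'$ of $b$.

\begin{lemma}\label{lem:step}
Suppose that each $G_n$ determines $(V_{n,i},\theta_i)$, and that the rule is balanced with respect to $(G_n)$. Then for $k\in\K\subseteq[1:m]$ and $j\ge0$,
\begin{equation}\label{eq:step}
\E_k\sum_nF_n(s_n,\K,j)\ \ge\ \E_k\sum_n\Big[\sum_{b\in\I_k}s_n(b)^{j+1}+F_n(s_n,\K\setminus\{k\},j+1)\Big]-\epsilon L .
\end{equation}
\end{lemma}

\begin{proof}
Fix an outcome with $\theta_i=k$. Let $\K'=\K\setminus\{k\}$, and let $\sigma(b)$ be the minimum of $s_n(b)$ over the holders of $b$. Order $\I_{\K'}$ by decreasing $\sigma$, and let $\Y_b$ be the set of predecessors of $b$. Define $\Y_{n,b}$ in the same way from $s_n$. In all of these orders, break ties by one fixed order on $\I$.

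If $o_n(b)>0$, then $s_n(b)=\sigma(b)$ by balance. Any $b'\in\Y_b\cap P_n$ then satisfies
\[
s_n(b')\ge\sigma(b')\ge\sigma(b)=s_n(b),
\]
and if equality holds throughout, $b'$ precedes $b$ in the fixed order. Therefore
\begin{equation}\label{eq:nested}
o_n(b)>0\quad\Longrightarrow\quad s_n(b)=\sigma(b)\ \text{ and }\ \Y_b\cap P_n\subseteq\Y_{n,b}.
\end{equation}
We can now write
\begin{align*}
\sum_nF_n(s_n,\K,j)&\overset{(a)}{\ge}\hat h(\sigma^j\one_\K)\\
&\overset{(b)}{\ge}\sum_{b\in\I_k}\sigma(b)^j+\sum_{b\in\I_{\K'}}\sigma(b)^j\,h(b\mid\Y_b)-e\\
&\overset{(c)}{\ge}\sum_n\Big[\sum_{b\in\I_k}o_n(b)s_n(b)^j+\sum_{b\in\I_{\K'}}o_n(b)s_n(b)^j\,h_n(b\mid\Y_{n,b})\Big]-e .
\end{align*}
Here $(a)$ applies Lemma~\ref{lem:basic}(i) to each level set and uses $\sigma\le s_n$ on $P_n$. Step $(b)$ applies Lemma~\ref{lem:basic}(iii) to each level set and then uses \eqref{eq:greedy}. Step $(c)$ uses $\sum_no_n(b)=1$, \eqref{eq:nested} and Lemma~\ref{lem:basic}(ii).

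In the $n$th bracket, everything except $o_n$ is determined by $G_n$, and so is the event $\theta_i=k$. Under $\E_k$ we may therefore replace $o_n(b)$ by $s_n(b)$. By \eqref{eq:greedy}, the second sum in the bracket then becomes $F_n(s_n,\K',j+1)$.
\end{proof}

\subsection{Proof of Part (a)}

The inequalities \eqref{eq:step} for different $k$ cannot yet be chained, because the shares depend on the demand. The next lemma shows that this dependence is weak on average over the retrievals. Let
\[
G_{n,i}\triangleq(V_{n,i},\theta_1,\dots,\theta_i),\qquad i\in[0:R].
\]

\begin{lemma}\label{lem:stable}
For each $i\in[1:R]$ there is an ownership rule, balanced with respect to $(G_{n,i})_n$ and with shares $s_{n,i}$, such that the quantities
\[
\bar s_{n,i}\triangleq\E[s_{n,i}\mid G_{n,i-1}],\qquad\delta_i\triangleq\E\sum_n\|s_{n,i}-\bar s_{n,i}\|_1
\]
satisfy $\frac1R\sum_{i=1}^R\delta_i\le mL\sqrt{(t-1)/R}$.
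\end{lemma}

\begin{proof}
The ownership rules form a compact convex set, which does not depend on $i$. For $i\in[0:R]$, define
\[
\Phi_i=\min_o\ \E\sum_n\big\|\E[o_n\mid G_{n,i}]\big\|_2^2 .
\]
Choose a minimizer, and let $s_{n,i}$ be its shares.

Suppose that $o_n(b)>0$ at an outcome $\omega$, and let $n'$ be another holder of $b$. Move a small amount of the ownership of $b$ from $n$ to $n'$ at this outcome only. The derivative of the objective is $2\Pr(\omega)\,(s_{n',i}(b)-s_{n,i}(b))$, with the shares evaluated at $\omega$. It must be nonnegative, so the minimizer is balanced.

Since $G_{n,i}$ determines $G_{n,i-1}$, the functions $\bar s_{n,i}$ are the shares of the same rule with respect to $(G_{n,i-1})_n$. By orthogonality of conditional expectation and the definition of $\Phi_{i-1}$,
\[
\E\sum_n\|s_{n,i}-\bar s_{n,i}\|_2^2=\Phi_i-\E\sum_n\|\bar s_{n,i}\|_2^2\le\Phi_i-\Phi_{i-1}.
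\]
Both shares vanish outside $P_n$, so \eqref{eq:copies} and the Cauchy--Schwarz inequality give $\delta_i^2\le tmL\,(\Phi_i-\Phi_{i-1})$. We have $\Phi_R\le mL$ because shares are at most one, and $\Phi_0\ge mL/t$ by \eqref{eq:moment}. Hence $\sum_i\delta_i^2\le(mL)^2(t-1)$, and one more application of Cauchy--Schwarz proves the lemma.
\end{proof}

Fix $i$ and use the rule of Lemma~\ref{lem:stable}. Define
\[
\Gamma(\K,j)=\E\sum_nF_n(\bar s_{n,i},\K,j),\qquad\lambda(k,j)=\E\sum_n\sum_{b\in\I_k}\bar s_{n,i}(b)^j ,
\]
and let $\delta_{i,k}=\E_k\sum_n\|s_{n,i}-\bar s_{n,i}\|_1$, so that $\delta_i=\frac1m\sum_k\delta_{i,k}$.

The $n$th summands of $\Gamma$ and $\lambda$ are functions of $(V_{n,i},\theta_1,\dots,\theta_{i-1})$. By \eqref{eq:private} and the independence of the demands, this tuple is independent of $\theta_i$. Thus $\E$ may be replaced by any $\E_k$ in both definitions.

Now replace $s_{n,i}$ by $\bar s_{n,i}$ in \eqref{eq:step}. We use \eqref{eq:lip} and the inequality $|x^j-y^j|\le j|x-y|$ on $[0,1]$. The left side changes by at most $j\delta_{i,k}$. The right side changes by at most $(j+1)\delta_{i,k}$, since its two terms involve disjoint sets of bits. This gives the recursion
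\begin{equation}\label{eq:rec}
\Gamma(\K,j)\ \ge\ \lambda(k,j+1)+\Gamma(\K\setminus\{k\},j+1)-(2j+1)\delta_{i,k}-\epsilon L,\qquad k\in\K .
\end{equation}
Iterating \eqref{eq:rec} along an ordering $k_1,\dots,k_m$ of $[1:m]$ and using \eqref{eq:bc}, we obtain
\[
D_i\ \ge\ \sum_{j=1}^m\big[\lambda(k_j,j)-(2j-1)\delta_{i,k_j}\big]-m\epsilon L .
\]
Average this over the $m$ cyclic shifts of the ordering. By \eqref{eq:moment} applied to the shares $\bar s_{n,i}$, we have $\frac1m\sum_k\lambda(k,j)\ge L/t^{j-1}$. Therefore
\[
D_i\ \ge\ L\,\Dt_m(t)-m^2\delta_i-m\epsilon L .
\]
Averaging over $i$ and applying Lemma~\ref{lem:stable} proves \eqref{eq:lba}.

\subsection{Proof of Part (b)}

Take $m=K$, fix $i$, and let $G_n=(\bP,V_{n,i},\theta_i)$. Let $\ell(b)$ be the number of holders of $b$, and give each of them ownership $1/\ell(b)$. Then $s_n=o_n$, the rule is balanced, and Lemma~\ref{lem:step} reads
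\begin{equation}\label{eq:pubstep}
\sum_n\E_k\big[F_n(s_n,\K,j)-F_n(s_n,\K\setminus\{k\},j+1)\big]\ \ge\ \E\sum_{b\in\I_k}\ell(b)^{-j}-\epsilon L ,
\end{equation}
where we used that $\bP$ is independent of $\theta_i$.

The $n$th bracket is a function of $(\bP,V_{n,i})$ with values in $[0,KL]$. Let $\tau_{n,k}$ be the total variation distance between the distribution of $(\bP,V_{n,i})$ and its distribution given $\theta_i=k$. Replacing $\E_k$ by $\E$ in \eqref{eq:pubstep} costs at most $KL\sum_n\tau_{n,k}$. By the inequalities of Pinsker and Jensen,
\[
\sum_k\tau_{n,k}\le K\sqrt{\eta_{n,i}},\qquad\text{where }\eta_{n,i}\triangleq I(\theta_i;\bP,V_{n,i}).
\]
Iterating and averaging over cyclic shifts as before, we get
\begin{equation}\label{eq:pubround}
D_i\ \ge\ \frac1K\,\E\sum_{b\in\I}\Dt_K(\ell(b))-K^2L\sum_n\sqrt{\eta_{n,i}}-K\epsilon L .
\end{equation}
The function $\Dpub$ is convex and nonincreasing, and it agrees with $\Dt_K$ at the integers. The mean of $\ell(b)$ is at most $t$, so the first term of \eqref{eq:pubround} is at least $L\,\Dpub(t)$. Moreover,
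\[
\sum_{i=1}^R\eta_{n,i}\overset{(a)}{\le}I(\bth;\bP,V_{n,R})\overset{(b)}{=}I(\bth;\bP\mid V_{n,R})\le H(\bP),
\]
where $(a)$ holds because the demands are independent, and $(b)$ follows from \eqref{eq:private}. Averaging \eqref{eq:pubround} over $i$ and using the concavity of the square root proves \eqref{eq:lbb}. This completes the proof of Theorem~\ref{thm:lb}.

\section{Proof of Theorem~\ref{thm:main}: Achievability for General $(N,K,\bmu,R)$}\label{sec:ach}

The lower bound in Theorem~\ref{thm:main} is \eqref{eq:lba} with $m=K$, so it remains to construct the scheme. Identify the message indices with $\mathbb Z_K$. The set of possible keys is $\U=\mathbb Z_K^R$, and we write $\nu=|\U|=K^R$. Sums of bits are taken over $\mathbb F_2$.

\subsection{Storage Placement Scheme}

\noindent$\bullet$ \textbf{Nodes and slots (public).}
Choose $c>0$ so that $c\mu_n(t-1)^r$ is an integer for all $n\in[1:N]$ and $r\in[0:\nu]$. Give DB$_n$ that many \emph{nodes} of \emph{level} $r$. For $r\ge1$, the other databases have $c(t-\mu_n)(t-1)^{r-1}$ nodes of level $r-1$ in total. Since $\mu_n\le1$, we have
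\[
\mu_n(t-1)\le t-\mu_n .
\]
We can therefore give each node $v$ of level $r\ge1$ at DB$_n$ a \emph{parent} $p(v)$ of level $r-1$ at another database, in such a way that distinct nodes of DB$_n$ have distinct parents.

A node $v$ of level $r$ has one \emph{slot} $(v,\T)$ for each $\T\subseteq\U$ of size $r$. Set $L=ct^\nu$. The number of slots at DB$_n$ is
\begin{equation}\label{eq:slots}
\sum_{r=0}^\nu c\mu_n(t-1)^r\binom\nu r=c\mu_nt^\nu=\mu_nL .
\end{equation}

\smallskip\noindent$\bullet$ \textbf{Filling the slots (secret).}
The user draws a key $u=(u_1,\dots,u_R)$ uniformly from $\U$. Call a slot $(v,\T)$ \emph{primary} if $u\notin\T$. The number of primary slots over all databases is
\[
\sum_rct(t-1)^r\binom{\nu-1}r=ct^\nu=L .
\]
The user draws a uniformly random bijection $\psi$ from the primary slots to $[1:L]$, and extends it to the remaining slots by
\begin{equation}\label{eq:copy}
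\psi(v,\T)=\psi\big(p(v),\T\setminus\{u\}\big)\qquad\text{if }u\in\T .
\end{equation}
Slot $(v,\T)$ stores the bit in position $\psi(v,\T)$ of every message. We denote this bit of $W_k$ by $X_k(v,\T)$.

Let $\psi_n$ be the restriction of $\psi$ to the slots of DB$_n$. It is injective, because by the choice of parents the non-primary slots of DB$_n$ copy distinct primary slots of other databases. By \eqref{eq:slots}, DB$_n$ stores exactly $\mu_nKL$ uncoded bits. Every bit is stored in its primary slot, so \eqref{eq:storage} holds.

\subsection{Storage Constrained PIR Scheme}

\noindent$\bullet$ \textbf{Queries.}
The first query to DB$_n$ includes $\psi_n$, which tells the database the slots of its bits. Apart from this, the query in retrieval $i$ is the single symbol
\[
q_i=\theta_i-u_i\in\mathbb Z_K ,
\]
which is the same for all databases. It assigns to each possible key $z\in\U$ the message index $d(z)=z_i+q_i$. The map $d$ is onto $\mathbb Z_K$, and $d(u)=\theta_i$.

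\smallskip\noindent$\bullet$ \textbf{Answers.}
For each of its nodes $v$, of level $r$ say, a database forms the vector $Y_v$ with entries
\begin{equation}\label{eq:answer}
Y_v(\cS)=\sum_{z\in\cS}X_{d(z)}\big(v,\cS\setminus\{z\}\big),\qquad\cS\subseteq\U,\ |\cS|=r+1 .
\end{equation}
It sends the coordinates of $Y_v$ in a fixed basis of the subspace given by the next lemma. This dimension count is due to Yu, Maddah-Ali and Avestimehr \cite{yma}, and we include a short proof.

\begin{lemma}\label{lem:rank}
The vector $Y_v$ lies in a subspace that depends only on $d$ and $r$ and has dimension $\sum_{j=1}^K\binom{\nu-j}r$.
\end{lemma}

\begin{proof}
Work in the exterior algebra of $\mathbb F_2^{\,\U}$, with generators $e_z$ and basis $e_\T=\bigwedge_{z\in\T}e_z$. Put $g_k=\sum_{z:\,d(z)=k}e_z$. Then \eqref{eq:answer} says that
\[
\sum_\cS Y_v(\cS)\,e_\cS=\sum_{k\in\mathbb Z_K}g_k\wedge\sum_\T X_k(v,\T)\,e_\T .
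\]
Thus $Y_v$ lies in the degree $r+1$ part of the ideal generated by the $g_k$. These $K$ vectors have disjoint nonempty supports, so they extend to a basis of $\mathbb F_2^{\,\U}$. Counting the monomials in that basis that contain some $g_k$ gives the dimension $\binom\nu{r+1}-\binom{\nu-K}{r+1}$. By Pascal's rule this equals $\sum_{j=1}^K\binom{\nu-j}r$.
\end{proof}

\begin{lemma}
In every retrieval, the scheme has zero error and downloads $L\,\Dt_K(t)$ bits.
\end{lemma}

\begin{proof}
The user obtains $Y_v$ for every node $v$. Let $(v,\T)$ be a primary slot. If $v$ has level $0$, then $\T=\emptyset$ and $Y_v(\{u\})=X_{\theta_i}(v,\emptyset)$. Otherwise,
\begin{align*}
Y_v(\T\cup\{u\})&\overset{(a)}{=}X_{\theta_i}(v,\T)+\sum_{z\in\T}X_{d(z)}\big(v,(\T\cup\{u\})\setminus\{z\}\big)\\
&\overset{(b)}{=}X_{\theta_i}(v,\T)+\sum_{z\in\T}X_{d(z)}\big(p(v),\T\setminus\{z\}\big)\\
&=X_{\theta_i}(v,\T)+Y_{p(v)}(\T),
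\end{align*}
where $(a)$ uses $d(u)=\theta_i$ and $(b)$ uses \eqref{eq:copy}. The user therefore recovers $X_{\theta_i}(v,\T)$ for every primary slot. These are all $L$ bits of $W_{\theta_i}$, and the user knows their positions.

There are $ct(t-1)^r$ nodes of level $r$. By Lemma~\ref{lem:rank},
\[
D_i=\sum_{r=0}^\nu ct(t-1)^r\sum_{j=1}^K\binom{\nu-j}r=ct\sum_{j=1}^Kt^{\nu-j}=L\,\Dt_K(t).\qedhere
\]
\end{proof}

\begin{lemma}
The scheme satisfies the privacy constraint \eqref{eq:private}.
\end{lemma}

\begin{proof}
The view $V_{n,R}$ is a function of $(\psi_n,q_1,\dots,q_R)$. Given $u$, the map $\psi_n$ is a fixed injection from the slots of DB$_n$ into the primary slots, followed by a uniformly random bijection onto $[1:L]$. It is therefore a uniformly random injection from the slots of DB$_n$ into $[1:L]$. This distribution is the same for every $u$, so $\psi_n$ is independent of $u$.

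For any $\bth$, the vector $(q_1,\dots,q_R)=\bth-u$ is then uniform on $\mathbb Z_K^R$ and independent of $\psi_n$. Hence the distribution of $V_{n,R}$ does not depend on $\bth$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
Each bit may be replaced by a block of any length without changing $u$, $\psi$ or the queries. The secret held by the user and the upload are then negligible compared with a message. The number of blocks, however, is exponential in $K^R$.
\end{remark}

\section{Conclusions}

We determined the long-run download cost of PIR from uncoded storage constrained databases when the placement is hidden from the databases and the message size is unrestricted. It equals $1+\frac1t+\cdots+\frac1{t^{K-1}}$ for every rational total storage $t\in[1,N]$. The corner points of \cite{akt} are thus optimal in the long run even without a public placement, while the line segments joining them are not. A lasting improvement on those segments requires a placement whose entropy grows at least linearly with the number of retrievals.

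Several questions remain open: a) the smallest message size that attains this cost at non-integer $t$, which lies between linear and doubly exponential in $R$; b) the exact rate at which $D_R^*$ converges; and c) the long-run cost when the secret storage may be coded, or when some databases can compare their contents.

\begin{thebibliography}{99}
\bibitem{chor} B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, ``Private information retrieval,'' in \emph{Proc. IEEE FOCS}, 1995.
\bibitem{sj} H. Sun and S. A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{bu} K. Banawan and S. Ulukus, ``The capacity of private information retrieval from coded databases,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{akt} M. A. Attia, D. Kumar, and R. Tandon, ``The capacity of private information retrieval from uncoded storage constrained databases,'' arXiv:1805.04104, 2018.
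\bibitem{hetero} K. Banawan, B. Arasli, Y.-P. Wei, and S. Ulukus, ``The capacity of private information retrieval from heterogeneous uncoded caching databases,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{wcj} N. Woolsey, R.-R. Chen, and M. Ji, ``Private information retrieval from heterogeneous uncoded storage constrained databases with reduced sub-messages,'' arXiv:1904.02131, 2019.
\bibitem{decentral} Y.-P. Wei, B. Arasli, K. Banawan, and S. Ulukus, ``The capacity of private information retrieval from decentralized uncoded caching databases,'' arXiv:1811.11160, 2018.
\bibitem{bau} K. Banawan, B. Arasli, and S. Ulukus, ``Improved storage for efficient private information retrieval,'' arXiv:1908.11366, 2019.
\bibitem{gzt} T. Guo, R. Zhou, and C. Tian, ``New results on the storage-retrieval tradeoff in private information retrieval systems,'' arXiv:2008.00960, 2020.
\bibitem{tian} C. Tian, ``On the storage cost of private information retrieval,'' arXiv:1910.11973, 2019.
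\bibitem{kadhe} S. Kadhe, B. Garcia, A. Heidarzadeh, S. El Rouayheb, and A. Sprintson, ``Private information retrieval with side information,'' arXiv:1709.00112, 2017.
\bibitem{wbu} Y.-P. Wei, K. Banawan, and S. Ulukus, ``Fundamental limits of cache-aided private information retrieval with unknown and uncoded prefetching,'' arXiv:1709.01056, 2017.
\bibitem{online} F. Kazemi, E. Karimi, A. Heidarzadeh, and A. Sprintson, ``Single-server single-message online private information retrieval with side information,'' in \emph{Proc. IEEE ISIT}, 2019.
\bibitem{wc} K. Wan and G. Caire, ``On coded caching with private demands,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
\bibitem{mn} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{yma} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
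\bibitem{fujishige} S. Fujishige, ``Lexicographically optimal base of a polymatroid with respect to a weight vector,'' \emph{Math. Oper. Res.}, vol. 5, 1980.
\bibitem{hajek} B. Hajek, ``Performance of global load balancing by local adjustment,'' \emph{IEEE Trans. Inf. Theory}, vol. 36, 1990.
\bibitem{lovasz} L. Lov\'asz, ``Submodular functions and convexity,'' in \emph{Mathematical Programming: The State of the Art}, Springer, 1983.
\end{thebibliography}

\end{document}
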